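# Farey Step-Sizes Give Gradient Descent the Proximal Rates, up to Logarithms, on Huber-Smoothed Compressive Sensing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing the $\ell_1$-norm with parameter $\tau$ adds $1/\tau$ to the Lipschitz constant of the gradient, and the usual bounds for gradient methods grow like a power of $1/\tau$. We show that step-sizes alone can remove this power. The objective is a function with $L$-Lipschitz gradient plus a Huber penalty that is separable in some orthonormal basis. We construct a periodic sequence of positive step-sizes, built from Farey fractions and depending only on $L$ and $\tau$. At the end of each period, plain gradient descent satisfies bounds of proximal gradient type with $L$ replaced by $O(L\log^{9/2}(2+1/(L\tau)))$. The factor is independent of the dimension, and no nondegeneracy is assumed. For convex problems, an outer extrapolation gives the optimal accelerated rate up to logarithms, still using only gradients of the whole objective. In contrast, on a perfectly conditioned least squares instance, every gradient-span method that stays in the initial level set needs $\Omega(\tau^{-1/3})$ iterations. This includes conjugate gradient methods with the standard monotone and nonmonotone line searches. The constants are large, and the results are theoretical.

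*Keywords.* Gradient descent, Conjugate gradient method, Nonmonotone line search, Smoothing, Complexity, Compressive sensing.

## 1. Introduction

A central problem of compressive sensing is

$$\min_{x\in\mathbb R^n} F(x):=f(x)+\mu\|x\|_1, \tag{1}$$

where $\mu>0$ and $\nabla f$ is $L$-Lipschitz, typically with $f(x)=\frac12\|Ax-b\|^2$. Proximal methods treat the two terms separately. For convex $f$ they reach accuracy $\delta$ in $O(\delta^{-1/2})$ iterations [3].

A general-purpose solver sees only the gradient of the whole objective, so the $\ell_1$-norm is first smoothed. The standard choice [5, 17] replaces $\mu|t|$ by the Huber function

$$h(t):=\begin{cases}t^2/(2\tau), & \text{if } |t|\le\mu\tau,\\ \mu|t|-\mu^2\tau/2, & \text{if } |t|>\mu\tau.\end{cases} \tag{2}$$

The gradient then has Lipschitz constant $L+1/\tau$. Accuracy $\delta$ calls for $\tau$ of order $\delta$, and the bound for accelerated methods deteriorates to $O(\delta^{-1})$ [4, 17].

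Esmaeili, Rostami and Kimiaei [7] apply a nonmonotone spectral conjugate gradient method to (1). They smooth $|t|$ by $\sqrt{t^2+\varepsilon}$ and drive $\varepsilon$ to machine precision. In these experiments the conjugate term is multiplied by $10^{-9}$. Their method is then essentially gradient descent with a varying scalar step, and yet it outperforms four classical conjugate gradient methods. This suggests the question studied here: *can scalar step-sizes alone make a smoothed problem as easy as it is for a proximal method?*

Acceleration by step-sizes goes back to Young [20] for quadratics. For general smooth convex functions, long steps were studied by Grimmer [9] and by Altschuler and Parrilo [1], whose silver schedule reduces the condition number $\kappa$ to about $\kappa^{0.786}$. Random steps give $\kappa^{1/2}$ for separable functions [2]. Ma and Zhang [14] give lower bounds for predetermined schedules. For the smoothed problem, the upper bounds just quoted remain polynomial in $1/\tau$, as do those of homotopy smoothing under quadratic growth [19].

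The closest results with logarithmic dependence are of two kinds.

- Oymak [18] and Kelner et al. [11] alternate long and short steps when the curvature is clustered on fixed subspaces. We borrow this idea. In (2), however, the stiff subspace changes whenever a coordinate enters or leaves the quadratic zone, and a single long step can change it in any number of coordinates.
- Davis and Jiang [6] obtain nearly linear convergence from subgradients for a wide class of nonsmooth functions. Their result is local and requires a nondegenerate active manifold.

Second-order smoothing methods such as [8] use the explicit form of the penalty.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $\Pi_I$ for the projection onto a closed interval $I$. The letters $c$ and $C$ denote positive absolute constants, and

$$\ell:=\log_2\Big(2+\frac1{L\tau}\Big).$$

**Content.** We consider a smooth function plus a Huber-type penalty that is separable in an orthonormal basis. The basis, the weights and the positions of the kinks are unknown to the method. We prove the following.

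1. Gradient descent with a fixed periodic sequence of positive steps has the nonconvex, convex and linear rates of the proximal gradient method, up to the factor $O(\ell^{9/2})$ (Theorem 3.6).
2. For convex $f$, an outer extrapolation gives the accelerated rates up to the factor $O(\ell^{11/2})$ (Theorem 3.7). Thus (1) can be solved in $O(\delta^{-1/2})$ gradients of the smoothed objective, up to logarithms (Corollary 5.1).
3. Gradient-span methods that stay in the initial level set can need $\Omega(\tau^{-1/3})$ iterations, even for $f(x)=\frac12\|x-b\|^2$ (Theorem 4.1).
4. The smoothing function matters. With $\sqrt{t^2+\varepsilon}$, no predetermined steps have the guarantee in item 1 (Proposition 5.2).

For $\lambda$-strongly convex $f$ and $\tau\le1/L$, the table shows the factor that multiplies the logarithm of the accuracy in the iteration bound.

| Method using only gradients of the smoothed objective | Factor |
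|---|---|
| Constant step | $(\lambda\tau)^{-1}$ |
| Silver steps [1] | about $(\lambda\tau)^{-0.786}$ |
| Nesterov's method [16] | $(\lambda\tau)^{-1/2}$ |
| Algorithm 1 | $(L/\lambda)\,\ell^{9/2}$ |
| Algorithm 2 with restarts | $(L/\lambda)^{1/2}\,\ell^{11/2}$ |

When the penalty is known explicitly, its proximal map is cheap and remains the practical choice. Our results concern what gradients alone can achieve.

Section 2 describes the methods and Section 3 analyzes them. Section 4 compares them with line search methods. Section 5 returns to compressive sensing, and Section 6 concludes.

## 2. New step-size strategy

We minimize

$$\Psi(x):=f(x)+\sum_{i=1}^n h_i(\varphi_i^Tx-c_i),\qquad h_i'(t)=\Pi_{I_i}(t/\tau). \tag{3}$$

Here $\varphi_1,\dots,\varphi_n$ is an orthonormal basis, $c_i\in\mathbb R$, and each $I_i$ is a nonempty closed interval, possibly unbounded. The choice $I_i=[-\mu,\mu]$ gives (2). Other choices give smoothed weighted $\ell_1$, hinge and quantile penalties, the quadratic penalty for a sign constraint, or no penalty.

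Put $r:=1040$ and $\omega_j:=2^j\tau$. A **cycle of depth $J$** consists of the stages $J,J-1,\dots,1,0$, in this order.

- **Stage $j\ge1$.** List in increasing order the rational numbers in $[0,r)$ whose reduced denominator is at most $j$. For each of them, with reduced denominator $q$, take three steps of sizes
$$\tau,\qquad \tau,\qquad 2^{1-q}\omega_j. \tag{4}$$
- **Stage $0$.** Take $r$ steps of size $\tau$.

Steps of size $\tau$ are called *short*. The others have size at least $2\tau$ and are called *long*. For example, stage 4 repeats the pattern of the fractions $0,\frac14,\frac13,\frac12,\frac23,\frac34$, whose long steps are $16\tau,2\tau,4\tau,8\tau,4\tau,2\tau$.

Let $\alpha_0,\dots,\alpha_{N-1}$ be the steps of the cycle and $T$ their sum. At most $rq$ of the listed fractions have denominator $q$. Hence stage $j\geq1$ has at most $3rj^2$ steps. Since $\sum_{q\geq1}q2^{1-q}=4$, the steps of stage $j$ sum to a number between $r\omega_j$ and $8r\omega_j$. Therefore

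$$r\le N\le r(J+1)^3,\qquad r\omega_J\le T\le16r\omega_J. \tag{5}$$

We choose the largest integer $J\ge0$ such that

$$3200\,r^{3/2}(J+1)^{3/2}\,2^JL\tau\le1. \tag{6}$$

By (5), this choice gives

$$LT\sqrt N\le\frac1{200}. \tag{7}$$

If no such $J$ exists, then $1/\tau\le CL$, and we let the cycle be the single step $T:=1/(4(L+1/\tau))$. In both cases, using the maximality of $J$ in the first,

$$N\le C\ell^3,\qquad \frac{c}{L\ell^{3/2}}\le T\le\frac1{4L},\qquad \Lambda:=\frac NT\le CL\ell^{9/2}. \tag{8}$$

**Algorithm 1: Gradient descent with Farey step-sizes**

> **Input:** $z_0\in\mathbb R^n$, $L$, $\tau$.
> For $t=0,1,\dots$:
> 1. Set $x_0:=z_t$.
> 2. For $k=0,\dots,N-1$, set $x_{k+1}:=x_k-\alpha_k\nabla\Psi(x_k)$.
> 3. Set $z_{t+1}:=x_N$.

The schedule has three ingredients.

- Short steps cancel the gradient of coordinates that lie in the quadratic zone.
- A long step may throw a coordinate across its kink onto a much steeper slope. The Farey order brings it back before another long step can throw it far.
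- The decreasing stages make the remaining oscillations die out.

For convex $f$ we also use an inexact accelerated proximal point scheme of the kind developed in [12, 15]. Its subproblems have the form (3) with $2L$ in place of $L$. With $T$ taken from the cycle for $(2L,\tau)$, set

$$\widetilde L:=2L+\frac1\tau,\qquad S:=\left\lceil\frac{\log\big(16\widetilde L^2/(L^3T)\big)}{\log(1+LT/4)}\right\rceil. \tag{9}$$

**Algorithm 2: Accelerated version**

> **Input:** $z_0=v_0\in\mathbb R^n$, $L$, $\tau$.
> For $t=0,1,\dots$:
> 1. Set $w_t:=(tz_t+2v_t)/(t+2)$.
> 2. Starting from $w_t$, run $S$ cycles of Algorithm 1, with parameters $(2L,\tau)$, on $\Psi(x)+\frac L2\|x-w_t\|^2$. Call the result $z_{t+1}$.
> 3. Set $v_{t+1}:=v_t-\frac{t+1}{2L}\nabla\Psi(z_{t+1})$.

Both algorithms store $O(1)$ vectors, and all their coefficients are fixed in advance.

## 3. Convergence theory

We make the following assumptions.

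**(H1)** $\Psi$ has the form (3), and $\Psi^*:=\inf\Psi>-\infty$.

**(H2)** $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

Convexity of $f$ is assumed only where stated. Gradient descent commutes with rotations and translations, so we may take $\varphi_i^Tx-c_i$ to be the $i$th coordinate of $x$.

Lemmas 3.1–3.4 concern one cycle of depth $J$. The first gives the property for which the Farey order was chosen.

**Lemma 3.1.** *Let $k<m$ be indices of long steps, with $m$ in stage $j$. Then*

$$\alpha_k\alpha_m\le2\omega_j\sum_{i=k+1}^{m-2}\alpha_i .$$

*Proof.* Denote the sum by $\Sigma$. It contains the short step $m-2$ and every long step strictly between $k$ and $m$.

Suppose that both steps lie in stage $j$ and belong to the reduced fractions $a/q<a'/q'$. The mediant $(a+a')/(q+q')$ lies strictly between these fractions, and its reduced denominator is at most $q+q'$. If $q+q'\le j$, the long step of the mediant gives

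$$\Sigma\ge2^{1-q-q'}\omega_j. \tag{10}$$

If $q+q'>j$, then (10) follows from $\Sigma\ge\tau=2^{-j}\omega_j$. The claim follows because $\alpha_k\alpha_m=2^{2-q-q'}\omega_j^2$.

Suppose next that $k$ lies in a stage $j'>j$. Since $\alpha_m\le\omega_j$, it suffices to show that $\Sigma\ge\alpha_k/2$. The first long step of stage $j'-1$ has size $\omega_{j'}/2\ge\alpha_k/2$, which settles the claim if that step precedes $m$. Otherwise that step is $m$. We then apply the mediant argument in stage $j'$ to the fraction $a/q$ of step $k$ and the endpoint $r/1$. It gives $\Sigma\ge2^{-q}\omega_{j'}=\alpha_k/2$. □

We now follow one coordinate $i$ through the cycle. Let $y_k$ be the $i$th coordinate of $x_k$, and put

$$p(y):=\partial_if(x_0)+h_i'(y),\qquad e_k:=\partial_if(x_k)-\partial_if(x_0).$$

Then

$$y_{k+1}=y_k-\alpha_k\big(p(y_k)+e_k\big). \tag{11}$$

After a translation of the variable $y$, we have

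$$p(y)=\Pi_{[p_-,p_+]}(y/\tau)$$

for some $p_-\le p_+$, possibly infinite. In particular, $p$ is nondecreasing and $(1/\tau)$-Lipschitz. The other coordinates act on (11) only through $e_k$. We measure their influence by

$$\zeta:=\max\Big\{\max_{0\le k\le N}|e_k|,\ \max_{m\text{ long}}\frac{\alpha_m}{\tau}|e_m-e_{m-1}|\Big\},\qquad \sigma:=|p(y_0)|+\zeta. \tag{12}$$

These quantities are unchanged by the reflection $(y,e,p(\cdot))\mapsto(-y,-e,-p(-\,\cdot))$, which preserves (11). If $\sigma=0$, the coordinate does not move and the next three lemmas are trivial. We therefore assume $\sigma>0$ in their proofs.

**Lemma 3.2.** *Let $\gamma\ge\zeta$. If step $k$ is short and $p(y_k)\ge-\gamma$, then $p(y_{k+1})\ge-\gamma$.*

*Proof.* If $y_{k+1}\ge y_k$, use the monotonicity of $p$. Otherwise the Lipschitz bound gives

$$p(y_{k+1})\ge p(y_k)-\big(p(y_k)+e_k\big)=-e_k\ge-\gamma.$$

□

The next lemma is the main estimate. Its bounds do not involve the slopes $p_\pm$, which may be arbitrarily larger than $\sigma$.

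**Lemma 3.3.** *The following statements hold.*

*(1) If $m$ is a long step of stage $j$ and $s\in\{m-1,m\}$, then $\alpha_m|p(y_s)+e_s|\le13\omega_j\sigma$.*

*(2) For $0\le k\le N$, we have $|y_k-y_0|\le4T\sigma$.*

*Proof.* Both claims are immediate if $|p(y_k)|\le2\sigma$ for all $k$. By reflection we may therefore assume that $p(y_k)<-2\sigma$ for some $k$. Then $p_-<-2\sigma$.

We first show that $p_+\le2\sigma$. Suppose not. Then $p(y)=y/\tau$ on the interval $Z:=[-2\sigma\tau,2\sigma\tau]$, and $y_0\in Z$. A short step from $y_k\in Z$ leads to $y_{k+1}=-\tau e_k\in Z$. A long step $m$ follows a short one. So if the iterates up to $y_m$ lie in $Z$, then

$$y_{m+1}=-\tau e_{m-1}-\alpha_m(e_m-e_{m-1}),$$

and (12) gives $|y_{m+1}|\le2\tau\zeta$. By induction all iterates lie in $Z$, which contradicts our assumption.

Thus $p\le2\sigma$ everywhere, and step $k$ moves to the left by at most $3\sigma\alpha_k$. Put $\bar y:=-2\sigma\tau$. Since $p_-<-2\sigma$ and $p_+\ge p(y_0)\ge-\sigma$, we have $p(y)<-2\sigma$ exactly when $y<\bar y$. In particular, $y_0\ge\bar y$.

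(1) If $y_s\ge\bar y$, then $|p(y_s)|\le2\sigma$ and the claim is clear. Otherwise put $W:=-p(y_s)>2\sigma$, and let $k<s$ be the last index with $y_k\ge\bar y$. By Lemma 3.2, step $k$ is long.

The iterates $y_{k+1},\dots,y_s$ lie to the left of $\bar y$, so they increase. At each of them we therefore have $p\le-W$, and the speed to the right is at least $W-\zeta\ge W/2$. Consequently,

$$\frac W2\sum_{i=k+1}^{s-1}\alpha_i\le y_s-y_{k+1}\le y_k-y_{k+1}\le3\sigma\alpha_k .$$

Since $s-1\ge m-2$, Lemma 3.1 yields $\alpha_mW\le12\omega_j\sigma$. Adding $\alpha_m|e_s|\le\omega_j\sigma$ proves (1).

(2) The bound on leftward motion gives $y_k\ge y_0-3T\sigma$. For the upper bound, consider a step that starts to the left of $\bar y$. If it is long, it ends at or below $\bar y+13\omega_J\sigma$, by (1). If it is short, it ends at or below $\bar y+3\tau\sigma$, because $y\mapsto y-\tau p(y)$ is nondecreasing. All other steps have speed at most $3\sigma$.

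Starting from the last step before $k$ that begins to the left of $\bar y$, or from $y_0$ if there is none, we obtain

$$y_k\le y_0+13\omega_J\sigma+3T\sigma\le y_0+4T\sigma,$$

where we used (5). □

**Lemma 3.4.** *Let $P:=p(y_N)$ and $\theta:=\sigma/40+\zeta$. Then*

$$P\,(y_0-y_N)\ge TP^2-T\theta(\theta+4\sigma).$$

*Proof.* Fix $\gamma\ge\theta$ and put $G:=\{y:p(y)\ge-\gamma\}$. We claim that

$$y_k\in G\ \text{ for some }k\quad\Longrightarrow\quad y_N\in G. \tag{13}$$

We may assume that $G=[y^\circ,\infty)$ with $y^\circ$ finite. Outside $G$, the iterates move to the right with speed at least $\gamma-\zeta\ge\sigma/40$. We count both endpoints of a stage among its iterates.

Suppose that an iterate of stage $j\ge1$ lies in $G$. Short steps do not leave $G$, by Lemma 3.2, and long steps move by at most $13\omega_j\sigma$, by Lemma 3.3. Hence stage $j$ ends at or above $y^\circ-13\omega_j\sigma$. If no iterate of stage $j-1$ were in $G$, that stage would move to the right by at least

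$$r\omega_{j-1}\sigma/40=13\omega_j\sigma$$

and would end in $G$, a contradiction. By induction, some iterate of stage 0 lies in $G$. That stage has only short steps, so (13) follows.

Now suppose that $P<-\theta$. Applying (13) to every $\gamma\in[\theta,-P)$ shows that $p(y_k)\le P$ for all $k$. Thus $|P|\le|p(y_0)|\le\sigma$ and $y_N-y_0\ge T(|P|-\zeta)$. It follows that

$$P(y_0-y_N)\ge TP^2-T\sigma\zeta,$$

which is stronger than required. The case $P>\theta$ follows by reflection. If $|P|\le\theta$, then Lemma 3.3(2) gives

$$P(y_0-y_N)\ge-4T\sigma\theta\ge TP^2-T\theta^2-4T\sigma\theta.$$

□

We now combine the coordinates and bound their interaction.

**Lemma 3.5.** *Under (H1) and (H2), every cycle of Algorithm 1 satisfies*

$$\Psi(x_N)+\frac T2\|\nabla\Psi(x_N)\|^2\le\Psi(x_0)+\frac T4\|\nabla\Psi(x_0)\|^2. \tag{14}$$

*Proof.* Write $g_k:=\nabla\Psi(x_k)$. If the cycle is the single step $T=1/(4(L+1/\tau))$, then $\Psi(x_1)\le\Psi(x_0)-\frac78T\|g_0\|^2$ and $\|g_1\|\le\frac54\|g_0\|$. These inequalities imply (14).

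Otherwise, let $\sigma,\zeta,\theta,P$ and $e_k$ now denote the vectors of the corresponding coordinate quantities. Lemma 3.3(2) and (H2) give

$$\|x_k-x_0\|\le4T\|\sigma\|,\qquad \|e_k\|\le4LT\|\sigma\|.$$

If step $m$ is long, then $x_m-x_{m-1}=-\tau g_{m-1}$. Lemma 3.3(1) with $s=m-1$ therefore gives

$$\frac{\alpha_m}\tau\|e_m-e_{m-1}\|\le L\alpha_m\|g_{m-1}\|\le13L\omega_J\|\sigma\|\le LT\|\sigma\|.$$

Bound the square of each maximum in (12) by the sum of the squares, and sum over the coordinates. Since $e_0=0$, inequality (7) yields

$$\|\zeta\|^2\le17NL^2T^2\|\sigma\|^2\le\frac{\|\sigma\|^2}{1600}.$$

Since $\|\sigma\|\le\|g_0\|+\|\zeta\|$, we conclude that

$$\|\sigma\|\le\frac{40}{39}\|g_0\|,\qquad \|\theta\|\le\frac{\|\sigma\|}{20}. \tag{15}$$

The function $x\mapsto\nabla f(x_0)^Tx+\sum_ih_i(x^{(i)})$, where $x^{(i)}$ is the $i$th coordinate of $x$, is convex and has gradient $P$ at $x_N$. Together with (H2) and Lemma 3.4, this gives

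$$\begin{aligned}\Psi(x_N)-\Psi(x_0)&\le-P^T(x_0-x_N)+\frac L2\|x_N-x_0\|^2\\ &\le-T\|P\|^2+T\Big(\frac1{400}+\frac15+8LT\Big)\|\sigma\|^2 .\end{aligned}$$

By (5) and (7), we have $8LT\le1/800$. Also, $g_N=P+e_N$ implies $\|P\|^2\ge\frac12\|g_N\|^2-\|\zeta\|^2$. Hence

$$\Psi(x_N)+\frac T2\|g_N\|^2\le\Psi(x_0)+0.21\,T\|\sigma\|^2,$$

and (14) follows from (15). □

For the iterates of Algorithm 1, define

$$V_t:=\Psi(z_t)-\Psi^*+\frac T4\|\nabla\Psi(z_t)\|^2,\qquad \mathcal L:=\{x:\Psi(x)-\Psi^*\le V_0\}.$$

**Theorem 3.6.** *Suppose that (H1) and (H2) hold. Let Algorithm 1 perform $t\ge1$ cycles, that is, $k=tN$ gradient steps. With $N\le C\ell^3$ and $\Lambda\le CL\ell^{9/2}$ as in (8), the following statements hold.*

*(1) We have $\displaystyle\min_{1\le s\le t}\|\nabla\Psi(z_s)\|^2\le 4\Lambda V_0/k$.*

*(2) If $f$ is convex and every point of $\mathcal L$ is within distance $R$ of a minimizer of $\Psi$, then*

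$$\Psi(z_t)-\Psi^*\le V_t\le\max\Big\{\Big(\frac23\Big)^{t/2}V_0,\ \frac{48\Lambda R^2}k\Big\}.$$

*(3) If $0<\lambda\le L$ and $\|\nabla\Psi\|^2\ge2\lambda(\Psi-\Psi^*)$ on $\mathcal L$, in particular if $f$ is $\lambda$-strongly convex, then*

$$\Psi(z_t)-\Psi^*\le V_t\le\Big(1+\frac{\lambda T}4\Big)^{-t}V_0\le\exp\Big(-\frac{\lambda k}{5\Lambda}\Big)V_0 .$$

*Proof.* Put $D_s:=\frac T4\|\nabla\Psi(z_s)\|^2$. Lemma 3.5 states that

$$V_s+D_s\le V_{s-1}. \tag{16}$$

In particular, all $z_s$ lie in $\mathcal L$. Summing (16) and using $Tt=k/\Lambda$ proves (1).

For (2), we may assume $V_t>0$. Convexity gives $V_s\le R\|\nabla\Psi(z_s)\|+D_s$. Thus $D_s\ge V_s/2$ or $D_s\ge TV_s^2/(16R^2)$. If $V_s>\frac23V_{s-1}$, then (16) excludes the first alternative, and the second gives

$$\frac1{V_s}-\frac1{V_{s-1}}\ge\frac{T}{24R^2}.$$

Either this inequality or $V_s\le\frac23V_{s-1}$ holds for at least $t/2$ indices. Since $V_s$ is nonincreasing, (2) follows.

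For (3), the bound $\lambda T\le1/4$ gives

$$V_s\le\Big(\frac1{2\lambda}+\frac T4\Big)\|\nabla\Psi(z_s)\|^2\le\frac1\lambda\|\nabla\Psi(z_s)\|^2.$$

Thus (16) implies $(1+\lambda T/4)V_s\le V_{s-1}$. Finally, $\log(1+\lambda T/4)\ge\lambda T/5$. □

The outer loop in the next theorem is analyzed as in [15]. We include the argument for completeness.

**Theorem 3.7.** *Suppose that (H1) and (H2) hold and that $f$ is convex. Each outer iteration of Algorithm 2 uses at most $C\ell^{11/2}$ gradients of $\Psi$. For all $x\in\mathbb R^n$ and $t\ge1$,*

$$\Psi(z_t)-\Psi(x)\le\frac{2L\|z_0-x\|^2}{t(t+1)}. \tag{17}$$

*If $f$ is $\lambda$-strongly convex, restarting every $\lceil\sqrt{8L/\lambda}\rceil$ outer iterations at least halves $\Psi-\Psi^*$ between consecutive restarts.*

*Proof.* By (8) and (9), we have $S\le C\ell^{5/2}$. An outer iteration therefore uses $SN+1\le C\ell^{11/2}$ gradients.

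The function $Q(x):=\Psi(x)+\frac L2\|x-w_t\|^2$ is $L$-strongly convex, and its gradient is $\widetilde L$-Lipschitz. Let $\hat x$ be its minimizer and put $d:=\|w_t-\hat x\|$. The initial potential of the inner run is at most

$$\Big(\frac{\widetilde L}2+\frac{T\widetilde L^2}4\Big)d^2\le\frac{\widetilde L^2d^2}L.$$

Theorem 3.6(3) and (9) then give $\|\nabla Q(z_{t+1})\|\le Ld/2$. Strong convexity implies $\|z_{t+1}-\hat x\|\le d/2$, and so $\|z_{t+1}-w_t\|\ge d/2$. With $g:=\nabla\Psi(z_{t+1})$, we obtain

$$\|g+L(z_{t+1}-w_t)\|\le L\|z_{t+1}-w_t\|,$$

which is equivalent to

$$g^T(w_t-z_{t+1})\ge\frac{\|g\|^2}{2L}. \tag{18}$$

Put $B_t:=t(t+1)/(4L)$ and $\beta:=B_{t+1}-B_t=(t+1)/(2L)$. Then $B_{t+1}w_t=B_tz_t+\beta v_t$ and $\beta^2\le B_{t+1}/L$. Define

$$E_t:=B_t\big(\Psi(z_t)-\Psi(x)\big)+\frac12\|v_t-x\|^2.$$

Convexity at $z_{t+1}$ and (18) give

$$E_{t+1}-E_t\le B_{t+1}\,g^T(z_{t+1}-w_t)+\frac{\beta^2}2\|g\|^2\le0.$$

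This proves (17). For the last claim, apply (17) at the minimizer $x^*$ and use $\|z_0-x^*\|^2\le2(\Psi(z_0)-\Psi^*)/\lambda$. □

The class (3) contains all convex functions with $L$-Lipschitz gradient. By the classical lower bounds in high dimension [16], the rates of Theorem 3.7 are therefore optimal up to the logarithmic factor.

## 4. Comparison with line search methods

Within a cycle, Algorithm 1 may raise the objective far above its initial value. We show that this cannot be avoided. Consider any sequence such that, for every $k\ge1$,

$$x_k\in x_0+\operatorname{span}\{\nabla\Psi(x_0),\dots,\nabla\Psi(x_{k-1})\},\qquad \Psi(x_k)\le\Psi(x_0). \tag{19}$$

For a fixed objective, (19) covers spectral conjugate gradient methods with arbitrary scalar parameters, and BFGS and limited-memory BFGS with scalar initial matrices. The line search may be exact, Armijo or Wolfe, or one of the nonmonotone rules of [10, 21]. In particular, (19) covers Algorithm 1 of [7].

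**Theorem 4.1.** *Let $n\ge4$, $0<\tau<n^{-3}$ and $\mu>0$, and let $h$ be given by (2). There exist $b,x_0\in\mathbb R^n$ such that, for*

$$\Psi(x)=\frac12\|x-b\|^2+\sum_{i=1}^n h(x^{(i)}),$$

*every sequence satisfying (19) has*

$$\Psi(x_k)-\Psi^*\ge\frac1{32}\big(\Psi(x_0)-\Psi^*\big)>0\qquad\text{for all }k\le\frac n4-1 .$$

*On the same instance, Algorithm 1 with $L=1$ goes below this level within $C\ell^{9/2}$ steps.*

*Proof.* Multiplying $x$, $b$ and $\mu$ by a common positive factor multiplies $\Psi$ by the square of that factor. We may therefore take $\mu=1/(2n\tau)$. Set

$$x_0^{(i)}:=\mu\tau+\frac in,\qquad b^{(i)}:=x_0^{(i)}+\mu-1.$$

In the variables $s_i:=x_0^{(i)}-x^{(i)}$, direct substitution gives

$$\Psi(x)-\Psi(x_0)=\sum_{i=1}^n\psi_i(s_i),\qquad \psi_i(s):=\frac{s^2}2-s+\chi\Big(s-\frac in\Big).$$

Here $\chi$ is nondecreasing, vanishes on $(-\infty,0]$, and equals $u^2/(2\tau)$ for $0\le u\le1/n$.

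Since $s^2/2-s\ge-1/2$, the initial gap is at most $n/2$. For the same reason, $\Psi(x)\le\Psi(x_0)$ implies $\chi(s_i-i/n)\le n/2$ for every $i$. But $\chi(1/n)=1/(2n^2\tau)>n/2$, so every iterate satisfies

$$s_i<\frac{i+1}n\qquad(1\le i\le n). \tag{20}$$

We claim that, for $k\le n$, the variables $s_i$ of $x_k$ with $i\ge\max\{k,1\}$ have a common value smaller than $(k+1)/n$. This is clear for $k=0$. Suppose that it holds for $x_0,\dots,x_{k-1}$. At each of these points, the variables with $i\ge k$ are equal and satisfy $s_i<i/n$. The corresponding components of the gradient equal $1-s_i$, so they too are equal. By (19), these variables have a common value at $x_k$. Inequality (20) with $i=k$ completes the induction.

Now let $k\le n/4-1$ and $i\ge n/2$. At $x_k$ we have $s_i<1/4$, and hence

$$\psi_i(s_i)-\min\psi_i\ge\psi_i(s_i)-\psi_i\Big(\frac in\Big)=\frac{(1-s_i)^2-(1-i/n)^2}2\ge\frac12\Big(\frac in-s_i\Big)^2\ge\frac1{32}.$$

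There are at least $n/2$ such indices, so $\Psi(x_k)-\Psi^*\ge n/64$. This proves the lower bound.

Finally, $\|\nabla\Psi(x_0)\|^2=n$ and $T\le1/4$. Since the initial gap is at least $n/64$, we have $V_0\le5(\Psi(x_0)-\Psi^*)$. Theorem 3.6(3) with $\lambda=L=1$ gives the last claim. □

Taking $n$ of order $\tau^{-1/3}$ gives an exponential separation. All methods satisfying (19) need $\Omega(\tau^{-1/3})$ iterations, while predetermined gradient steps need $O(\log^{9/2}(1/\tau))$.

## 5. Compressive sensing

We return to (1), where $L=\|A\|^2$ in the least squares case. The same statements hold if $\|x\|_1$ is replaced by $\|\Phi^Tx\|_1$ for an orthogonal matrix $\Phi$ unknown to the method.

**Corollary 5.1.** *Let $f$ be convex with $L$-Lipschitz gradient, and let $x^*$ minimize (1), with $\|z_0-x^*\|\le R$. Given $\delta>0$, let $\Psi$ be the smoothing (2) of $F$ with $\tau:=\delta/(n\mu^2)$, so that $\ell=\log_2(2+n\mu^2/(L\delta))$.*

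*(1) Algorithm 2 finds a point $z$ with $F(z)-F(x^*)\le\delta$ using at most*

$$C\big(1+R\sqrt{L/\delta}\,\big)\,\ell^{11/2}$$

*gradients of $\Psi$.*

*(2) If $f$ is also $\lambda$-strongly convex, Algorithm 1 finds such a point within $C(L/\lambda)\,\ell^{9/2}\log(2+V_0/\delta)$ steps.*

*Proof.* By (2), we have $\Psi\le F\le\Psi+n\mu^2\tau/2=\Psi+\delta/2$. Hence

$$F(z)-F(x^*)\le\Psi(z)-\Psi(x^*)+\frac\delta2.$$

Apply Theorem 3.7 with $x=x^*$ for (1), and Theorem 3.6(3) for (2). □

Part (1) applies to every sensing matrix, including underdetermined ones. For comparison, Nesterov's method applied to the same $\Psi$ has the bound

$$O\big(1+R\sqrt{L/\delta}+R\mu\sqrt n/\delta\big).$$

Corollary 5.1 removes the last term at the price of logarithms. It needs no continuation in $\tau$.

The Huber function and the function $\sqrt{t^2+\varepsilon}$ used in [7] are interchangeable in the usual analysis [4]. For step-size schedules they are not. The following application of Young's polynomial argument [20] shows this.

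**Proposition 5.2.** *Let $\mu,\varepsilon>0$ and $F_b(x):=\frac12(x-b)^2+\mu\sqrt{x^2+\varepsilon}$ on $\mathbb R$. Suppose that gradient descent with fixed real steps $\alpha_0,\dots,\alpha_{k-1}$ satisfies*

$$F_b(x_k)-\min F_b\le\frac14\big(F_b(x_0)-\min F_b\big)$$

*for all $b$ and $x_0$. Then $k\ge\frac12\sqrt K$, where $K:=\mu/\sqrt\varepsilon$ is the largest curvature of the penalty.*

*Proof.* As $b$ varies, the minimizer $x^*$ ranges over $\mathbb R$. Hence $\kappa:=F_b''(x^*)$ takes every value in $(1,1+K]$. The derivative of the map $x_0\mapsto x_k$ at $x^*$ is $q(\kappa):=\prod_j(1-\alpha_j\kappa)$. Letting $x_0\to x^*$ in the hypothesis shows that $|q|\le1/2$ on $[1,1+K]$.

Since $q(0)=1$, the extremal property of Chebyshev polynomials gives

$$\cosh\big(k\operatorname{arcosh}(1+2/K)\big)\ge2.$$

The claim follows from $\operatorname{arcosh}(1+2/K)\le2/\sqrt K$ and $\operatorname{arcosh}2>1$. □

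For the Huber penalty with the same curvature $1/\tau=K$, we have $V_0\le C(1+K)(\Psi(x_0)-\Psi^*)$. Theorem 3.6(3) then gives the same fourfold reduction in $O(\log^{11/2}(2+K))$ steps.

## 6. Conclusion

For a smooth function plus a Huber penalty that is separable in an orthonormal basis, the smoothing parameter need only enter the complexity through its logarithm. Plain gradient descent achieves this with positive steps fixed in advance. For convex problems, an outer extrapolation recovers the optimal accelerated rate up to logarithms. A gradient-span method must leave the initial level set to obtain such a bound, so the standard line searches, monotone or not, cannot provide it.

The analysis assumes exact arithmetic and knowledge of $L$ and $\tau$. We have not optimized the constants or the powers of $\ell$, and we make no claim about practical speed. We leave open the smallest possible power of $\ell$, and whether the result extends to penalties on well-conditioned but nonorthogonal linear forms.
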